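\documentclass[10pt,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Def}{Definition}
\newtheorem{Assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\bt}{\boldsymbol{\tau}}

\title{\LARGE \bf When Finitely Many Transmissions Stabilize a Generic Networked Control System}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of transmissions needed to stabilize an unstable continuous-time plant over a network is investigated, where the controller is given and only the transmission instants are free. Nonlinear plants with Zero-Order-Hold (ZOH), or with Generalized ZOH driven by an imperfect stable model, are treated under a nondegeneracy assumption which almost every linearization satisfies. The outcome is decided by an index $\kappa$, the lowest order at which the compound matrices of the linearized sampled loop share an invariant proper cone. Let the plant have $n$ states, $m$ inputs, and $p$ unstable poles. Without disturbances, a bounded \textit{total} number of transmissions gives local exponential stability if and only if $\kappa>\min(n,p+m)$ for ZOH, and if and only if $\kappa>p$ for Generalized ZOH. Infinite-horizon optimal triggering with a constant price per transmission then has a finite value on the whole region of attraction. Local stabilization at arbitrarily small rates, with fixed bounds on overshoot and burst size, is possible if and only if $\kappa>p$, and it tolerates sufficiently small disturbances and timing errors. For linear loops whose plant has no stable pole, either one finite schedule takes every state to zero, or an open set of states needs a positive rate. Eigenvalue tests for $\kappa$ are given and the different cases are illustrated through examples.
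\end{abstract}

\section{Introduction}
In a \textit{Networked Control System} (NCS) the controller learns the state of the plant only when a measurement is transmitted. Between transmissions it keeps the last measurement, as in Zero-Order-Hold (ZOH), or propagates it through a model, as in Generalized ZOH (GZOH). The controller is commonly designed beforehand. For example, when a sensor cable in an existing installation is replaced by a shared wireless link, the control law stays in place and the only remaining decision is \textit{when} to transmit. It is then natural to ask how little communication the given controller really needs.

The related literature may be divided into a) triggering rules which preserve a Lyapunov inequality or an error bound, for ZOH \cite{Tabuada,Heemels} and GZOH \cite{Lunze,Garcia}, b) optimization of the triggering policy by dynamic programming \cite{Xu,Heydari} or by finite abstractions \cite{Gleizer}, and c) limits on the information carried by timing, where the decoder and controller are designed for the purpose \cite{Khojasteh}. The closest study of the least traffic for a given controller is \cite{Gleizer}. It nearly maximizes the average inter-sample time of a linear loop among the policies which never transmit later than a reference rule. These works do not determine when an unrestricted scheduler can bring the rate to zero, or stop transmitting altogether.

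The starting point of this study is the formulation of Heydari \cite{Heydari}, in which the scheduler minimizes a state cost plus a price per transmission, for a given controller with ZOH or with an imperfect GZOH. For infinite horizons a constant price was set aside there, since the sum of the prices may diverge. Whether the sum \textit{has} to diverge is exactly the question of whether finitely many transmissions can stabilize the plant. With a perfect model one transmission suffices. With ZOH or a wrong model, the plant is open-loop unstable after the last transmission and receives an input which was not designed for that situation, so one may expect a negative answer.

The contribution of this work is a necessary and sufficient condition for a positive answer. The setting is the continuous-time counterpart of \cite{Heydari}, with real-valued transmission instants, and the linearization is required to satisfy a generic nondegeneracy assumption (Assumption \ref{As}). An index $\kappa\in\{1,\dots,n,\infty\}$ is attached to the linearization. Let $p$ be the number of unstable poles, and let $q=\min(n,p+m)$ for ZOH and $q=p$ for GZOH.
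\begin{itemize}
\item Without disturbances, a bounded total number of transmissions gives local exponential stability if and only if $\kappa>q$ (Theorem \ref{Thm_Nonlinear}).
\item Local stabilization at every positive rate, with overshoot and burst size independent of the rate, is possible if and only if $\kappa>p$. The policy tolerates sufficiently small disturbances and can run on a sufficiently fast clock (Theorem \ref{Thm_Rate}).
\item For linear loops, a single finite schedule serves all initial states if and only if $\kappa=\infty$. If $p=n$ and $\kappa$ is finite, a positive rate is unavoidable from an open set of states (Theorem \ref{Thm_Linear}).
\end{itemize}
The favorable cases are not exceptional. The inequality $\kappa>p$ holds for every ZOH loop with one unstable pole. One has $\kappa=\infty$ for the Van der Pol example of \cite{Heydari} and for the benchmark of \cite{Tabuada,Gleizer}.

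As for the approach, the lengths of the holds are used as control inputs which aim the state at the stable manifold of the silent system. State-dependent choice among finitely many matrices is studied in \cite{Jungers,Dettmann}, and nullification through time-varying gains in \cite{Weiss}. The main mathematical idea is borrowed from the theory of matrix semigroups of San Martin and Tonelli \cite{SanMartin}. Building on it, Castelani \textit{et al.} \cite{Castelani} proved that a connected subsemigroup of $\mathrm{SL}(n,\R)$ with interior points is the whole group exactly when it preserves no proper cone in an exterior power of order $1,\dots,n-1$. That result does not apply directly here, because sampled loops can be singular, and a singular hold is the only way of reaching the origin. A direct proof of the needed reachability statement is therefore given. To the best of our knowledge, the link between these cones and the traffic of an NCS, and the thresholds $p$ and $q$, are new.

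The problem is stated next and the idea is shown on a scalar plant. Linear plants, nonlinear plants, and disturbances are then treated in turn, followed by tests for the index, examples, and conclusions. The lemmas are proved in the Appendix.

\section{Problem Formulation}
Let the plant state $x\in\R^n$ and the memory $d\in\R^n$ of the controller evolve by
\begin{equation}
\dot x=f\big(x,h(d)\big),\qquad \dot d=\phi(d), \label{Dyn}
\end{equation}
with the reset $d(t_j)=x(t_j)$ at the transmission instants $0=t_0<t_1<\cdots$. The control policy $h:\R^n\to\R^m$, $1\le m\le n$, is given. Functions $f$, $h$, and $\phi$ are continuously differentiable and vanish at the origin. The linearization is
\begin{equation}
\dot x=Ax+BKd,\qquad \dot d=Fd. \label{Lin}
\end{equation}
For ZOH, $\phi=0$. For GZOH, $\phi$ is a model of the closed loop and $F$ is assumed to be Hurwitz. Throughout, $A_c:=A+BK$ is Hurwitz, and $A$ has no eigenvalue on the imaginary axis and $p\ge1$ eigenvalues in the right half plane. Define
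\begin{equation}
q:=\min(n,p+m)\ \text{ for ZOH},\qquad q:=p\ \text{ for GZOH}.
\end{equation}

A \textit{schedule} is a finite or infinite sequence of transmission instants without a finite accumulation point. The differences $t_j-t_{j-1}$ are its \textit{holds}, and a finite schedule ends with an infinite hold. The schedule may depend on $x_0=x(0)$, which in the absence of disturbances covers every triggering policy. The number of transmissions in $[0,t]$ is denoted with $\nu(t)$. The cost function is
\begin{equation}
J=\int_0^\infty Q\big(x(t)\big)\,dt+c\,\nu(\infty), \label{Cost}
\end{equation}
where $Q$ is a positive definite quadratic form and $c>0$ is constant. Its infimum over the schedules is $V^*(x_0)$. The problem is to find out when finite schedules stabilize the system and, failing that, when arbitrarily sparse ones do.

\section{Basic Idea for the Solution}
After a transmission and a hold of length $\tau$, the state of (\ref{Lin}) has been multiplied by
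\begin{equation}
M(\tau):=e^{A\tau}+\int_0^\tau e^{A(\tau-s)}BKe^{Fs}\,ds .
\end{equation}
Let $n=1$. Then
\[
M(\tau)=Le^{A\tau}+(1-L)e^{F\tau},\qquad L=\frac{A_c-F}{A-F}<1 .
\]
If $F>A_c$, which includes ZOH, then $L<0$ and $M$ has a zero. Transmitting at that instant sets $x=d=0$, and no further transmission is needed. If $F<A_c$, then $L>0$ and $|x(t)|\ge L^{\nu(t)}e^{At}|x_0|$. Every bounded nonzero trajectory then needs a rate of at least $A/\ln(1/L)$, however small the model error is.

The two cases differ in whether the holds preserve a half line. In higher dimensions the same question can be asked about oriented lines, oriented planes, and so on. Each order at which orientation can be reversed lets the scheduler satisfy one more linear equation exactly, by the intermediate value theorem. The first order at which it cannot be reversed produces a set of states from which no schedule escapes.

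\section{Extension to Linear Plants of Any Order}
For a list of holds $\bt=(\tau_1,\dots,\tau_N)$ let $\Pi(\bt):=M(\tau_N)\cdots M(\tau_1)$, and let $\cS$ be the semigroup of all such products with $\tau_i\ge0$. Since $M(0)=I$ and $M'(0)=A_c$, the closure of $\cS$ contains $e^{A_ct}=\lim_jM(t/j)^j$ for all $t\ge0$.

The $k$th \textit{compound} $S^{(k)}$ of a matrix $S$ is the matrix of its $k\times k$ minors. It acts on $\bigwedge^k\R^n$ by $S^{(k)}(v_1\wedge\dots\wedge v_k)=Sv_1\wedge\dots\wedge Sv_k$. Its eigenvalues are the products of $k$ eigenvalues of $S$, and its norm is $\sigma_1(S)\cdots\sigma_k(S)$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. A cone is \textit{proper} if it is closed and convex, has interior points, and contains no line.

\begin{Def}
An \textit{invariant cone of order} $k$ is a proper cone $\cK\subset\bigwedge^k\R^n$ with $M(\tau)^{(k)}\cK\subset\cK$ for all $\tau\ge0$. The \textit{index} $\kappa$ is the least $k\in\{1,\dots,n\}$ for which one exists, and $\kappa=\infty$ if there is none.
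\end{Def}

Let $P_u$ and $P_s$ be the spectral projections of $A$ on its unstable and stable subspaces. Then
\begin{equation}
M(\tau)=e^{A\tau}L+D(\tau),\qquad L:=P_u+\int_0^\infty e^{-As}P_uBKe^{Fs}\,ds, \label{Split}
\end{equation}
where $D(\tau)$ converges exponentially, to $-A^{-1}BK$ for ZOH and to $0$ for GZOH. For ZOH one has $L=P_uA^{-1}A_c$.

\begin{Assumption}\label{As}
The linearization is nondegenerate in the following sense.
\begin{itemize}
\item[(a)] $L$ has rank $p$ and, for ZOH, $\ker L\cap\ker(P_sBK)$ has codimension $q$.
\item[(b)] For some $N$, the derivative of $\Pi:\R^N\to\R^{n\times n}$ is surjective at some point.
\item[(c)] The positive zeros of $\det M(\cdot)$, if any, are simple.
\end{itemize}
\end{Assumption}

\begin{Lem}\label{Lem_Generic}
Assumption \ref{As} holds for almost every admissible $(A,B,K)$ with ZOH, and for almost every admissible $(A,B,K,F)$ with GZOH. Parts (a) and (b) hold for every single-input ZOH loop with $(A,B)$ controllable and $(K,A)$ observable.
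\end{Lem}

A perfect model gives $L=0$, so this trivial case is excluded by (a).

Let $W:=\ker L$. Let $Z:=W$ for GZOH and $Z:=W\cap\ker K=\ker P_u\cap\ker K$ for ZOH. By (\ref{Split}), an infinite hold gives a bounded trajectory from $W$ and an exponentially decaying one from $Z$. Under (a), $W$ has codimension $p$ and $Z$ has codimension $q$. Indeed, for ZOH, $Z$ has codimension at most $q$ and lies in $\ker L\cap\ker(P_sBK)$, so the two subspaces coincide. Moreover,
\begin{equation}
\lim_{\tau\to\infty}\sigma_p\big(M(\tau)\big)=\infty,\qquad \liminf_{\tau\to\infty}\sigma_q\big(M(\tau)\big)>0. \label{Sing}
\end{equation}
The first relation is immediate from (\ref{Split}) and gives the second for GZOH. If the second failed for ZOH, there would be $\tau_j\to\infty$ and unit vectors $x_j\to x$ in a fixed complement of $Z$ with $M(\tau_j)x_j\to0$. Then $e^{A\tau_j}Lx_j$ is bounded, so $Lx=0$, and applying $P_s$ gives $P_sBKx=0$. Hence $x\in Z$, a contradiction.

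The next two lemmas describe what the scheduler can and cannot do.

\begin{Lem}\label{Lem_Steer}
Let Assumption \ref{As} hold and let $Y\subset\R^n$ be a subspace of codimension less than $\kappa$. For every $x\ne0$ there is a list $\bt$ of positive holds such that $\Pi(\bt)x\in Y$ and the derivative of $\Pi(\cdot)x$ at $\bt$ is onto $\R^n$. The number and lengths of the holds can be bounded independently of $x$.
\end{Lem}

\begin{Lem}\label{Lem_Cone}
Let Assumption \ref{As} hold and let $\cK$ be an invariant cone of order $k$. Call a $k$-dimensional subspace \textit{inner} if it has a basis with $v_1\wedge\dots\wedge v_k\in\operatorname{int}\cK$.
\begin{itemize}
\item[(a)] Inner subspaces exist.
\item[(b)] For $S\in\cS$, $S^{(k)}$ maps $\cK\setminus\{0\}$ into itself and $\operatorname{int}\cK$ into itself.
\item[(c)] For every inner $V$ there is $\eta>0$ with $\sigma_i(S|_V)\ge\eta\,\sigma_i(S)$ for all $S\in\cS$ and $i\le k$.
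\end{itemize}
\end{Lem}

\begin{Thm}\label{Thm_Linear}
Let the linear loop (\ref{Lin}) satisfy Assumption \ref{As}.
\begin{itemize}
\item[(a)] Every initial state has a finite schedule with a bounded trajectory if and only if $\kappa>p$.
\item[(b)] Every initial state has a finite schedule with $x(t)\to0$ if and only if $\kappa>q$.
\item[(c)] One finite schedule gives $x(t)\to0$ for all initial states if and only if $\kappa=\infty$. In this case $0\in\cS$.
\item[(d)] If $p=n$ and $\kappa<\infty$, there are $r_0>0$ and a nonempty open set of initial states from which every schedule with a bounded trajectory has $\liminf_{t\to\infty}\nu(t)/t\ge r_0$.
\end{itemize}
In (a) and (b), if the inequality holds, the number of transmissions can be bounded independently of the initial state. If it does not hold, the property fails on a nonempty open set of initial states.
\end{Thm}

\textit{Proof}: For sufficiency in (a) and (b), apply Lemma \ref{Lem_Steer} with $Y=W$ or $Y=Z$, transmit on arrival in $Y$, and stop. If $\kappa=\infty$, one may take $Y=\{0\}$. For a basis $e_1,\dots,e_n$ choose successively $S_i\in\cS$ with $S_i(S_{i-1}\cdots S_1e_i)=0$. Then $S_n\cdots S_1=0$, which gives sufficiency in (c).

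Now let $\kappa$ be finite and let $\cK$ be an invariant cone of order $\kappa$. The nonzero vectors of the inner subspaces form a nonempty open set $\mathcal O$. Let $x_0\ne0$ lie in an inner subspace $V$, and let $S\in\cS$ be the product corresponding to the finite holds of a finite schedule. By Lemma \ref{Lem_Cone}(b), $SV$ is inner and $Sx_0\neq0$. By Lemma \ref{Lem_Cone}(c), applied to $SV$, the last hold satisfies
\begin{equation}
|M(\tau)Sx_0|\ge\eta\,\sigma_\kappa\big(M(\tau)\big)|Sx_0|,\qquad \big\|M(\tau)|_{SV}\big\|\ge\eta\,\|M(\tau)\|,\qquad\forall\tau\ge0.
\end{equation}
By (\ref{Sing}), the first inequality shows that the trajectory is unbounded if $\kappa\le p$ and does not converge to zero if $\kappa\le q$. The second shows that $M(\tau)S$ is unbounded, which gives necessity in (c).

For (d), let $\mathcal X\supset\mathcal O$ be the union of the $\kappa$-dimensional subspaces having a basis whose exterior product lies in $\cK$. This set is closed. By Lemma \ref{Lem_Cone}(b), each $M(\tau)$ maps $\mathcal X\setminus\{0\}$ into itself. By compactness, $|M(\tau)x|/|x|$ has a positive lower bound for $x\in\mathcal X\setminus\{0\}$ and $\tau$ in any bounded interval. Since $p=n$, $L$ is invertible, and (\ref{Split}) gives $\sigma_n(M(\tau))\ge e^{\lambda\tau}$ for some $\lambda>0$ and all large $\tau$. Hence, for some $\beta>0$, $|M(\tau)x|\ge e^{\lambda\tau-\beta}|x|$ on $\mathcal X$ for all $\tau\ge0$. It follows that $|x(t)|\ge e^{\lambda t-\beta\nu(t)}|x_0|$ for $x_0\in\mathcal O$, and one may take $r_0=\lambda/\beta$. \qed

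A schedule of finite cost (\ref{Cost}) is finite, and a square-integrable output of (\ref{Lin}) decays exponentially. Therefore, under Assumption \ref{As}, the value function of a linear loop is finite everywhere if and only if $\kappa>q$.

\section{Extension to Nonlinear Plants}
The last transmission has to place the state exactly on a curved manifold. The surjectivity in Lemma \ref{Lem_Steer} makes this possible.

\begin{Thm}\label{Thm_Nonlinear}
Let the linearization of (\ref{Dyn}) satisfy Assumption \ref{As}. The following are equivalent.
\begin{itemize}
\item[(i)] $\kappa>q$.
\item[(ii)] There are $N,C,\alpha,\rho>0$ such that every $x_0$ with $|x_0|\le\rho$ has a schedule with at most $N$ transmissions along which $|x(t)|\le Ce^{-\alpha t}|x_0|$ for all $t\ge0$.
\end{itemize}
If they hold, every $x_0$ in the region of attraction of $\dot x=f(x,h(x))$ has a finite schedule with exponential convergence to the origin, and $V^*(x_0)<\infty$.
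\end{Thm}

\textit{Proof}: Let $\mu\Psi_\mu(\bt,z)$ be the state of (\ref{Dyn}) reached from $\mu z$ after the holds $\bt$, and let $\Psi_0(\bt,z):=\Pi(\bt)z$. The rescaled vector field and its Jacobian depend continuously on $\mu\ge0$, and the field at $\mu=0$ is (\ref{Lin}). Hence, on any compact set of $(\bt,z)$ and for small $\mu\ge0$, $\Psi_\mu$ and its derivative in $\bt$ are defined and jointly continuous.

Assume (i). There is a $C^1$ manifold $\mathcal Z$ through the origin, with tangent space $Z$, from which an infinite hold gives a uniform exponential bound. It is obtained from the stable manifold theorem \cite{Hartman} as follows. For GZOH, the origin of (\ref{Dyn}) is hyperbolic and its local stable manifold has codimension $p$ in $\R^{2n}$. Its tangent space meets the diagonal $d=x$ in a copy of $\ker L$. As $L$ has rank $p$, the intersection with the diagonal is transversal, and it defines $\mathcal Z$. For ZOH with $q=n$, take $\mathcal Z=\{0\}$. For ZOH with $q<n$, $K$ maps the stable subspace of $A$ onto $\R^m$, and $\mathcal Z$ is the zero set of $h$ in the local stable manifold of $\dot x=f(x,0)$.

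Fix a unit vector $z_0$ and take $\bt_0$ from Lemma \ref{Lem_Steer} with $Y=Z$. Since $Z$ is tangent to $\mathcal Z$, there is a continuous $\zeta(\mu)$ with $\mu\zeta(\mu)\in\mathcal Z$ and $\zeta(0)=\Pi(\bt_0)z_0$. By the implicit function theorem with continuous parameters, the equation
\begin{equation}
\Psi_\mu(\bt,z)=\zeta(\mu)
\end{equation}
has a solution $\bt$ near $\bt_0$ for all $(\mu,z)$ near $(0,z_0)$. Cover the unit sphere by finitely many such neighborhoods. Every sufficiently small $x_0$ is then taken to $\mathcal Z$ by a bounded number of bounded holds, during which $|x(t)|/|x_0|$ is uniformly bounded. A last transmission on arrival gives (ii).

Assume (ii), with $N$ an integer. Fix $z\neq0$ and consider the schedules of $\mu z$ as $\mu\to0$, setting $t_j=\infty$ for absent transmissions. Along a subsequence, each of $t_0,\dots,t_{N-1}$ converges in $[0,\infty]$. For $t\le t_N$,
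\begin{equation}
x(t)/\mu=\Psi_\mu(\bt,z),\qquad \tau_j=\min(t_j,t)-\min(t_{j-1},t),\quad j=1,\dots,N. \label{Limit}
\end{equation}
Thus $x(t)/\mu$ converges, for each $t$, to the trajectory of (\ref{Lin}) from $z$ under a finite schedule. Instants which coincide in the limit merge, because $M(0)=I$. The limit is bounded by $Ce^{-\alpha t}|z|$, so (i) follows from Theorem \ref{Thm_Linear}(b).

Finally, let $x_0$ be in the region of attraction, and let its trajectory under $\dot x=f(x,h(x))$ satisfy $|x(T)|<\rho$. With periodic transmissions of period $T/j$ one has $d-x=O(1/j)$ on compact sets. By Gronwall's inequality, the networked trajectory also satisfies $|x(T)|<\rho$ for large $j$. Continue with (ii). \qed

\section{Stability Analysis under Disturbances and Timing Errors}
A finite schedule cannot be robust, since the silent plant is unstable. The same aiming maneuver, repeated after long silences, does give a robust policy. Here the relevant threshold is $p$.

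\begin{Thm}\label{Thm_Rate}
Let the linearization of (\ref{Dyn}) satisfy Assumption \ref{As}. The following are equivalent.
\begin{itemize}
\item[(i)] $\kappa>p$.
\item[(ii)] There are an integer $N$ and $C>0$ with the following property. For every $r>0$ there is $\rho>0$ such that each $|x_0|\le\rho$ has a schedule with $|x(t)|\le C|x_0|$, $x(t)\to0$, and at most $N+rT$ transmissions in every time interval of length $T$.
\end{itemize}
If (i) holds, then for every $r>0$ there are $\rho,\delta>0$ and a triggering policy, designed from the linearization, with the following robustness. Let each hold be altered by at most $\delta$, and let a disturbance $w$ be added to $\dot x$, where $|w|\le\delta(|x|+|d|)+\epsilon$ and $0\le\epsilon\le\delta\rho$. Then, for $|x_0|\le\rho$, the bound on the transmissions still holds and
\begin{equation}
\sup_t|x(t)|\le C\max(|x_0|,\epsilon/\delta),\qquad \limsup_{t\to\infty}|x(t)|\le C\epsilon/\delta. \label{ISS}
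\end{equation}
\end{Thm}

\textit{Proof}: Assume (i). Since $M(\tau)=I+\tau A_c+O(\tau^2)$, there is $\tau_0>0$ for which $M(\tau_0)$ has spectral radius less than one. The policy repeats the following cycle, planned from the state $z$ at its first transmission.

Step 1: Apply the holds of Lemma \ref{Lem_Steer} which take $z$ to $W$ in the linear loop. There are at most $N_1$ of them.

Step 2: Apply one hold of length $T_1$.

Step 3: Apply $N_2$ holds of length $\tau_0$.

Since $M(\tau)=D(\tau)$ on $W$, the linear trajectory in Steps 1 and 2 is bounded by $C_1|z|$, with $C_1$ independent of $T_1$. Choose $N_2$ with $C_1\|M(\tau_0)^{N_2}\|\le1/4$. The linear cycle then ends within $|z|/4$ of the origin and stays within $C_2|z|$, with $C_2$ independent of $T_1$. Put $N':=N_1+N_2+1$, $N:=2N'$, $C:=C_2+1$, and $T_1:=1+N'/r$. For $\delta\le1$ each cycle lasts at least $N'/r$ and has at most $N'$ transmissions, which gives the bound $N+rT$.

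Let $\mu:=\max(|z|,\epsilon/\delta)\le\rho$. If $\mu=0$, the state stays at zero. Otherwise divide $x$ and $d$ by $\mu$. On bounded sets, the rescaled perturbed vector field tends to (\ref{Lin}) uniformly as $\rho,\delta\to0$. For fixed $r$, the cycle has a bounded number of holds of bounded lengths. By Gronwall's inequality, for small $\rho$ and $\delta$ the actual state stays within $C\mu$ and ends within $\mu/2$ of the origin. The next cycle therefore starts with a value of $\mu$ not exceeding $\max(\mu/2,\epsilon/\delta)$. Induction gives (\ref{ISS}), and the unperturbed case is (ii).

Assume (ii). Fix $z\ne0$, let $r\to0$, and take initial states $\mu z$ in the corresponding balls with $\mu\to0$. The interval $[0,t_N]$ contains $N+1$ transmissions if $t_N$ is finite, so $t_N\ge1/r\to\infty$. Passing to the limit in (\ref{Limit}) gives a bounded trajectory of (\ref{Lin}) from $z$ under a finite schedule. Theorem \ref{Thm_Linear}(a) gives (i). \qed

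In particular, the holds may be rounded up to multiples of any sampling time not exceeding $\delta$. The policy can thus be run by a scheduler which, as in \cite{Heydari}, makes one binary decision per sampling instant.

\section{Evaluation of the Index}
The tests below rest on the Perron--Frobenius theorem for cones \cite[Ch.~1]{Berman}: if a matrix maps a proper cone into itself, then its spectral radius is an eigenvalue, with an eigenvector in the cone. Note also that an invariant cone of order $n$ exists exactly when $\det M(\tau)\ge0$ for all $\tau\ge0$.

\begin{Lem}\label{Lem_Test}
Let Assumption \ref{As}(b) hold.
\begin{itemize}
\item[(a)] There is no invariant cone of order $k$ if and only if, for some $S\in\cS$, the spectral radius of $S^{(k)}$ is not an eigenvalue of $S^{(k)}$.
\item[(b)] If some $M(\tau)$ has a simple negative eigenvalue exceeding all the others in modulus, and no other eigenvalue in $(-\infty,0]$, then $\kappa=\infty$.
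\end{itemize}
\end{Lem}

By (a) and the continuity of eigenvalues, each inequality $\kappa>k$ has a finite certificate and persists under small changes of the loop. Test (b) involves only periodic sampling at one period. It covers high gains in every dimension. Let $m=1$ and $K=-gK_0$, with $K_0B>0$ and $(A,B,K_0)$ controllable and observable. For ZOH and $\tau=3/(gK_0B)$, the matrix $M(\tau)$ tends to $I-3BK_0/(K_0B)$ as $g\to\infty$. The eigenvalues of the limit are $-2,1,\dots,1$, so $\kappa=\infty$ for every sufficiently large stabilizing $g$.

\begin{Thm}\label{Thm_One}
For ZOH, let $A$ have a simple eigenvalue $\lambda>0$ which exceeds the real parts of its other eigenvalues. Then $\kappa\ge2$. In particular, the conclusions of Theorem \ref{Thm_Rate} hold for every ZOH loop with one unstable pole which satisfies Assumption \ref{As}.
\end{Thm}

\textit{Proof}: An invariant cone $\cK$ of order one is preserved by $e^{A_ct}$, hence by $-A_c^{-1}=\int_0^\infty e^{A_ct}dt$. For ZOH, $M(\tau)=I+\int_0^\tau e^{As}ds\,A_c$, so $\cK$ is preserved by
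\[
-M(\tau)A_c^{-1}=-A_c^{-1}-\int_0^\tau e^{As}\,ds .
\]
Multiplying by $\lambda e^{-\lambda\tau}$ and letting $\tau\to\infty$ shows that $-P$ preserves $\cK$, where $P$ is the spectral projection of $\lambda$. So does $(-P)^2=P$. Thus $P\cK\subset\cK\cap(-\cK)=\{0\}$, which is impossible since $\cK$ has interior points. \qed

\section{Examples}
\subsection{GZOH for the Van der Pol Oscillator}
The third example of \cite{Heydari} has the plant $\ddot z=(1-z^2)\dot z-z+u$, the policy $h=-(1-z^2)\dot z-z-2\dot z$, and the closed-loop model $\ddot z=-z-\dot z$. Here $p=q=n=2$ and
\[
A=\begin{bmatrix}0&1\\-1&1\end{bmatrix},\quad
A_c=\begin{bmatrix}0&1\\-2&-2\end{bmatrix},\quad
F=\begin{bmatrix}0&1\\-1&-1\end{bmatrix},\quad
L=\frac12\begin{bmatrix}0&1\\-1&-1\end{bmatrix}.
\]
From $M(\tau)=e^{A\tau}L+(I-L)e^{F\tau}$ one obtains
\[
\det M(\tau)=\tfrac14e^{\tau}+\tfrac74e^{-\tau}-\tfrac43+\tfrac13\cos\sqrt3\tau-\tfrac1{2\sqrt3}\sin\sqrt3\tau .
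\]
This function is convex, because in its second derivative the exponentials sum to at least $\sqrt7/2$, the amplitude of the oscillating terms. It equals $1$ at $\tau=0$ and about $-0.35$ at $\tau=1$. Hence it has exactly two zeros, both simple.

For Assumption \ref{As}(b), consider the Lie algebra $\mathfrak g$ in the proof of Lemma \ref{Lem_Generic}. It contains $A_c$, which has nonreal eigenvalues and nonzero trace. Such a subalgebra of $\R^{2\times2}$ is either the whole space or commutes with $A_c$. In the latter case $M(\tau)$ would commute with $A_c$, forcing $\det M\ge0$. So Assumption \ref{As} holds.

There is no invariant cone of order one, since $e^{A_c\pi}=-e^{-\pi}I$, and none of order two, since $\det M(1)<0$. Therefore $\kappa=\infty$. The continuous closed loop is globally stable and $\mathcal Z=\{0\}$ in the proof of Theorem \ref{Thm_Nonlinear}. Thus every state of the plane is brought exactly to the origin by finitely many transmissions, despite the wrong model.

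\subsection{ZOH with Two Unstable Poles}
Consider a single-input ZOH loop with coprime open-loop and closed-loop characteristic polynomials $\chi_o$ and $\chi_c$. Parts (a) and (b) of Assumption \ref{As} hold by Lemma \ref{Lem_Generic}. One has $\det M(\tau)=e^{\tau\operatorname{tr}A}\gamma(\tau)$, where
\begin{equation}
\gamma(\tau):=1+K\int_0^\tau e^{-As}B\,ds \label{Gamma}
\end{equation}
has the Laplace transform $\chi_c(-s)/\big(s\chi_o(-s)\big)$.

Let $\chi_o=(s-1)(s-2)$ and $\chi_c=s^2+s+b$ with $b>0$. The benchmark of \cite{Tabuada,Gleizer} is $b=1$. Theorem \ref{Thm_One} gives $\kappa\ge2$, and
\[
\gamma=\tfrac b2-(2+b)y+\big(3+\tfrac b2\big)y^2,\qquad y=e^{-\tau},
\]
with discriminant $4-2b$. For $b<2$ there are two simple zeros in $0<y<1$, so $\kappa=\infty$ and one finite schedule takes all states to zero. For $b>2$ one has $\kappa=2$, and by Theorem \ref{Thm_Linear}(d) an open set of states needs a positive rate under every policy.

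\subsection{ZOH with One Unstable Pole}
Here $p=1$ and $q=2$. For $\chi_o=(s-1)(s+4)$ and $\chi_c=(s+1)^2$,
\[
\gamma=-\tfrac14+\tfrac45e^{-\tau}+\tfrac9{20}e^{4\tau}>0,
\]
so $\kappa=2$. The rate can be made arbitrarily small, yet $V^*=\infty$ on an open set. For $\chi_o=(s-1)(s+2)(s+20)$ and $\chi_c=(s+1)(s^2+4s+5)$,
\[
\gamma=-\tfrac18+\tfrac{20}{63}e^{-\tau}-\tfrac1{108}e^{2\tau}+\tfrac{1235}{1512}e^{20\tau}>0 .
\]
The dominant eigenvalues of $(e^{A_c\pi/2})^{(2)}$ are nonreal, so there is no invariant cone of order two and $\kappa=3$. Finitely many transmissions suffice from every state, but their instants must depend on the state.

\section{Conclusions}
For nondegenerate loops with a given controller, one index of the linearization was shown to decide whether boundedly many transmissions give local exponential stability, and whether arbitrarily small rates are attainable with fixed overshoot and burst size. A constant price per transmission is thus meaningful on an infinite horizon for an open class of unstable plants, provided that the instants are real-valued and there is no disturbance. Some questions remain. The constants $N$, $C$, and $\delta$ are not estimated. Lemma \ref{Lem_Test} certifies the absence of a cone, but is not a decision procedure for $\kappa$. Finally, when $\kappa\le p<n$, it is not settled whether the rate must be positive if no uniform bounds on overshoot and burst size are imposed.

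\appendix
The proofs of Lemmas \ref{Lem_Generic} to \ref{Lem_Test} are given here.

\textit{\textbf{Proof of Lemma \ref{Lem_Generic}}}:
\textit{Part (a).} For fixed $A$ and $F$, this part asks that matrices which are polynomial in $(B,K)$ have their largest possible ranks, so one example suffices. Take $BK=P_sBKP_s$ of rank $\min(m,n-p)$, which gives $L=P_u$. For ZOH, $L=P_uA^{-1}A_c$ always has rank $p$. If, moreover, $m=1$ and $p<n$, controllability gives $P_sB\ne0$ and observability gives $KP_s\ne0$. Then the intersection in (a) is $\ker P_u\cap\ker K$ and has codimension $p+1$.

\textit{Part (b).} A standard maximal-rank argument is used, cf. \cite{Jakubczyk}. Let $X(\tau):=M'(\tau)M(\tau)^{-1}$, where defined, and let $\mathfrak g$ be the span of the matrices $SX(\tau)S^{-1}$ with $\tau\ge0$ and $S\in\cS$ invertible. Conjugation by such an $S$ maps $\mathfrak g$ onto itself. Differentiating conjugation by $SM(t)M(\tau)^{-1}S^{-1}$ at $t=\tau$ shows that $\mathfrak g$ is a Lie algebra.

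If $\Pi(\bt)$ is invertible, the range of the derivative of $\Pi$, multiplied on the right by $\Pi(\bt)^{-1}$, is the span $\mathcal T(\bt)$ of the matrices $S_iX(\tau_i)S_i^{-1}$, where $S_i=M(\tau_N)\cdots M(\tau_{i+1})$. Choose $\bt$, of any length, maximizing $\dim\mathcal T(\bt)$. Inserting holds before $\bt$ retains these matrices and can add any $\Pi(\bt)SX(\tau)S^{-1}\Pi(\bt)^{-1}$. By maximality, $\mathcal T(\bt)\supset\Pi(\bt)\mathfrak g\Pi(\bt)^{-1}$. Hence (b) holds if $\mathfrak g=\R^{n\times n}$.

For a controllable and observable single-input ZOH loop, $X(\tau)=A+BKM(\tau)^{-1}$ and $KM(\tau)^{-1}=Ke^{-A\tau}/\gamma(\tau)$, with $\gamma$ from (\ref{Gamma}). Suppose $KM(\tau)^{-1}y=Ky$ for all small $\tau$. Differentiating $Ke^{-A\tau}y=\gamma(\tau)Ky$ gives $Ke^{-A\tau}A_cy=0$, so $y=0$ by observability. Hence the differences $X(\tau)-X(0)$ span all matrices $B\ell$ with $\ell$ a row vector. Thus $\mathfrak g$ contains all $SB\ell$ with $S\in\cS$ invertible, and in the limit all $e^{A_ct}B\ell$. By controllability, $\mathfrak g=\R^{n\times n}$.

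For general $m$, pad such an example with zero inputs. Some minor of order $n^2$ of the derivative of $\Pi$ at a fixed $\bt$ is then nonzero. This minor is analytic in $(A,B,K,F)$, so it is nonzero almost everywhere, both in the whole parameter space and in the subspace $F=0$.

\textit{Part (c).} One has $\det M(\tau)=e^{\tau\operatorname{tr}A}\det(I+H(\tau))$, where $H(\tau)=K\int_0^\tau e^{-As}B\,ds$ for ZOH and $H(\tau)=\int_0^\tau e^{-As}BKe^{Fs}ds$ for GZOH. The discriminant of the characteristic polynomial of $H(1)$ is an entire function of the parameters, and it is not identically zero. Indeed, for ZOH, $A=0$ gives $H(1)=KB$. For GZOH, the complex choice $A=F=2\pi\mathrm i\operatorname{diag}(1,\dots,n)$ makes $H(1)$ the diagonal part of $BK$.

So, for almost all parameters, $H(\tau)$ has distinct eigenvalues outside a discrete set of $\tau$. Replacing $K$ by $gK$ replaces $H$ by $gH$. A multiple zero of $\det(I+gH(\cdot))$ requires $-1/g$ to be either an eigenvalue of $H$ at a point of that discrete set, or a critical value of a local real-analytic eigenvalue branch. These values of $g$ form a null set. Fubini's theorem, in polar coordinates for $K$, completes the proof. \qed

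\medskip
The remaining proofs use three consequences of Assumption \ref{As}(b).

\textit{Regular products.} Call a list $\bt$ of positive holds \textit{regular} if $\Pi(\bt)$ is invertible and the derivative of $\Pi$ at $\bt$ is surjective. The set $\cS^\circ$ of their products is open in $\R^{n\times n}$, and $S\cS^\circ\subset\cS^\circ$ for invertible $S\in\cS$. Any list can be lengthened with zero holds, and by analyticity the regular lists are dense among those of any sufficiently large length. So $\cS^\circ$ is dense in $\cS$.

\textit{Typical products.} Call $G\in\cS^\circ$ \textit{typical} if its eigenvalues are simple, only conjugate ones share a modulus, and the arguments of the nonreal ones are irrational multiples of $\pi$. Almost every matrix has these properties, so typical products are dense in $\cS$. Write $\R^n=E_1\oplus\dots\oplus E_l$, where the $E_j$ are the invariant lines and planes of $G$ belonging to its real eigenvalues and conjugate pairs, in order of decreasing modulus. Put
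\[
V_j:=E_1\oplus\dots\oplus E_j,\qquad U_j:=E_{j+1}\oplus\dots\oplus E_l .
\]
If $k=\dim V_j$, then $G^{(k)}$ has a simple real eigenvalue of strictly largest modulus, whose eigenvector is the exterior product of a basis of $V_j$. For the other values of $k$, the eigenvalues of largest modulus of $G^{(k)}$ are nonreal.

\textit{Change of sign.} If there is no invariant cone of order $k$, then for every nonzero $\xi\in\bigwedge^k\R^n$ and every nonzero linear functional $\theta$,
\begin{equation}
\theta\big(S^{(k)}\xi\big)\ \text{ takes both signs on }\cS. \label{Sign}
\end{equation}
The argument is that of \cite[Prop.~5]{Castelani}. Otherwise the closed convex cone generated by the vectors $S^{(k)}\xi$ lies in a half space. Its span and its largest linear subspace are invariant under the compounds of an open set of matrices, hence under those of all matrices. Since $\bigwedge^k\R^n$ is an irreducible representation of $\mathrm{GL}(n,\R)$, these subspaces are the whole space and $\{0\}$, respectively. The cone is then proper and invariant, a contradiction.

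\medskip
\textit{\textbf{Proof of Lemma \ref{Lem_Steer}}}:
Fix $x\ne0$ and a typical $G$, and let $\cR:=\{aSx: a\in\R\setminus\{0\},\ S\in\cS^\circ\}$. This set is open and invariant under the invertible elements of $\cS$. By density, its closure $\overline\cR$ is invariant under all of $\cS$. Moreover,
\begin{equation}
G\big(\overline\cR\setminus\{0\}\big)\subset\cR. \label{Push}
\end{equation}
Indeed, if $v'\in\cR$ is close to $v\neq0$, then $G':=G\big(I+(v-v')v'^{T}/|v'|^2\big)$ lies in $\cS^\circ$, and $Gv=G'v'\in\cR$.

If $\cR$ meets $Y$, a regular list has the required properties. Suppose that $\cR$ meets $\ker M(\tau^*)$ for some $\tau^*>0$. Take a regular $\bt$ with $y:=\Pi(\bt)x\in\ker M(\tau^*)$ and append the hold $\tau^*$. The final state is $0\in Y$, and the derivative has the range $M(\tau^*)\R^n+\R M'(\tau^*)y$. Since the zero of $\det M$ is simple, $M(\tau^*)$ has rank $n-1$ and its adjugate is $y\ell$ for a left null vector $\ell$. Then $\ell M'(\tau^*)y=(\det M)'(\tau^*)\ne0$, so the range is $\R^n$. It may therefore be assumed that $\cR$ meets no $\ker M(\tau)$, and it remains to show that $\cR$ meets $Y$. This is done through two claims.

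\textit{Claim 1: If $\cR$ meets $U_j$, where $0\le j<l$, then $V_{j+1}\setminus\{0\}\subset\cR$.}
As $\cR$ is open, it contains some $u\in U_j$ with a nonzero component in $E_{j+1}$. Let $\hat G$ be $G$ divided by the modulus of its eigenvalues on $E_{j+1}$. On $E_{j+1}$, $\hat G$ is $\pm1$ or is similar to an irrational rotation, and its powers tend to zero on $U_{j+1}$. So, for any $e\in E_{j+1}\setminus\{0\}$, there is $a\ne0$ such that $a\hat G^iu\to e$ along a subsequence of $i\to\infty$. For $v\in V_j$ one has $\hat G^{-i}v\to0$, so $u+a^{-1}\hat G^{-i}v\in\cR$ for large $i$. Applying $a\hat G^i$ and passing to the limit gives $e+v\in\overline\cR$. Hence $V_{j+1}\subset\overline\cR$. As $GV_{j+1}=V_{j+1}$, the claim follows from (\ref{Push}).

\textit{Claim 2: If $V_j\setminus\{0\}\subset\cR$ and $1\le k:=\dim V_j<\min(\kappa,n)$, then $\cR$ meets $U_j$.}
Let the columns of $\Xi$ be a basis of $V_j$, and let $\Theta$ be a $k\times n$ matrix with kernel $U_j$. By (\ref{Sign}), $\det(\Theta\,\Pi(\bt)\,\Xi)$ has opposite signs at two lists. Lengthen and perturb them so that they have the same length and all their factors are invertible. Move from one to the other by changing one hold at a time. The determinant vanishes on the way. This gives $S=S''M(\tau)S'$, with $S',S''\in\cS$ invertible, and $v\in V_j\setminus\{0\}$ with $Sv\in U_j$. Since $S'v\in\cR$ and $\cR$ meets no kernel, $Sv\ne0$. By (\ref{Push}), $GSv\in\cR\cap U_j$.

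Starting from $U_0=\R^n$, the claims yield $V_j\setminus\{0\}\subset\cR$ for some $j$ with $\dim V_j\ge\min(\kappa,n)$. If $\kappa\le n$, this dimension exceeds the codimension of $Y$, so $\cR$ meets $Y$. If $\kappa=\infty$, then $\cR=\R^n\setminus\{0\}$, while $\det M$ takes a negative value and hence has a zero. This contradicts the assumption that $\cR$ meets no kernel.

Finally, by the implicit function theorem, all states near $x$ are taken to the same point of $Y$ by nearby lists, and the derivative remains surjective. Compactness of the unit sphere and homogeneity give the uniform bounds. \qed

\medskip
\textit{\textbf{Proof of Lemma \ref{Lem_Cone}}}:
Let $\cK^*$ be the dual cone, which is also proper. A vector lies in $\operatorname{int}\cK$ exactly when every nonzero $\theta\in\cK^*$ is positive on it.

\textit{Part (a).} Let $G$ be typical. By the Perron--Frobenius theorem, $k=\dim V_j$ for some $j$, and the exterior product $\xi$ of a suitable basis of $V_j$ lies in $\cK$. Suppose $\theta(\xi)=0$ for some $\theta\in\cK^*$. The polynomial $S\mapsto\theta(S^{(k)}\xi)$ is nonnegative near $G$ and vanishes at $G$. It has degree at most one in each entry of $S$, so it is harmonic. By the minimum principle it vanishes identically, and hence $\theta=0$. Thus $V_j$ is inner.

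\textit{Part (b).} It suffices to treat $S=M(\tau^*)$, and the claim is clear if this matrix is invertible. Otherwise $\tau^*>0$. Put $\Lambda(\tau):=M(\tau)^{(k)}$. By Jacobi's identity, the entries of $\Lambda(\tau)^{-1}$ are, up to sign, complementary minors of $M(\tau)$ divided by $\det M(\tau)$. The zero being simple, $\|\Lambda(\tau)^{-1}\|=O(|\tau-\tau^*|^{-1})$.

Suppose $\Lambda(\tau^*)\xi=0$ with $\xi\in\cK\setminus\{0\}$. The last bound gives $\Lambda'(\tau^*)\xi\ne0$. The two one-sided limits of $\Lambda(\tau)\xi/|\tau-\tau^*|$ are $\pm\Lambda'(\tau^*)\xi$, and both lie in $\cK$. This is impossible, as $\cK$ contains no line. The same argument applied to $\cK^*$ shows that $\theta\Lambda(\tau^*)\in\cK^*\setminus\{0\}$ for every $\theta\in\cK^*\setminus\{0\}$. Hence $\Lambda(\tau^*)$ preserves $\operatorname{int}\cK$.

\textit{Part (c).} Let $\xi\in\operatorname{int}\cK$ be the exterior product of an orthonormal basis of $V$. Choose $a>0$ with $\xi\pm\zeta\in\cK$ for $|\zeta|\le a$, and a functional $\theta$ with $\theta(\cdot)\ge|\cdot|$ on $\cK$. For $S\in\cS$ and $|\zeta|\le a$,
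\[
2|S^{(k)}\zeta|\le|S^{(k)}(\xi+\zeta)|+|S^{(k)}(\xi-\zeta)|\le2\theta\big(S^{(k)}\xi\big).
\]
With $\eta:=a/\|\theta\|$ this gives
\[
\prod_{i\le k}\sigma_i(S|_V)=|S^{(k)}\xi|\ge\eta\,\|S^{(k)}\|=\eta\prod_{i\le k}\sigma_i(S).
\]
The products are positive by (b), and $\sigma_i(S|_V)\le\sigma_i(S)$ for each $i$. So each of the $k$ ratios is at least $\eta$. \qed

\medskip
\textit{\textbf{Proof of Lemma \ref{Lem_Test}}}:
In (a), the existence of such an $S$ excludes a cone by the Perron--Frobenius theorem. Conversely, suppose that there is no cone, and let $G$ be typical. If the spectral radius $\varrho$ of $G^{(k)}$ is not an eigenvalue, the claim holds. Otherwise $\varrho$ is simple and strictly dominant, so $(G^{(k)}/\varrho)^i$ tends to a rank-one matrix $\xi\theta$. By (\ref{Sign}) there is $S\in\cS$ with $\theta(S^{(k)}\xi)<0$. Then $(G^iS)^{(k)}/\varrho^i$ tends to a rank-one matrix whose nonzero eigenvalue is negative. Thus $G^iS$ has the required property for large $i$.

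In (b), the stated property of the spectrum persists under small perturbations, so some typical $G$ has it. For each $k$, a product of $k$ eigenvalues of $G$ having the largest modulus is then negative or nonreal. By (a), no order has an invariant cone. \qed

\begin{thebibliography}{99}

\bibitem{Tabuada}
P.~Tabuada, ``Event-triggered real-time scheduling of stabilizing control tasks,'' {\em IEEE Transactions on Automatic Control}, vol.~52, pp.~1680--1685, 2007.

\bibitem{Heemels}
W.~P.~M.~H. Heemels, K.~H. Johansson, and P.~Tabuada, ``An introduction to event-triggered and self-triggered control,'' in {\em IEEE Conference on Decision and Control}, 2012.

\bibitem{Lunze}
J.~Lunze and D.~Lehmann, ``A state-feedback approach to event-based control,'' {\em Automatica}, vol.~46, pp.~211--215, 2010.

\bibitem{Garcia}
E.~Garcia and P.~Antsaklis, ``Model-based event-triggered control for systems with quantization and time-varying network delays,'' {\em IEEE Transactions on Automatic Control}, vol.~58, pp.~422--434, 2013.

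\bibitem{Xu}
Y.~Xu and J.~Hespanha, ``Optimal communication logics in networked control systems,'' in {\em IEEE Conference on Decision and Control}, pp.~3527--3532, 2004.

\bibitem{Heydari}
A.~Heydari, ``Optimal triggering of networked control systems,'' arXiv:1412.5676, 2014.

\bibitem{Gleizer}
G.~de~A. Gleizer, K.~Madnani, and M.~Mazo Jr., ``Self-triggered control for near-maximal average inter-sample time,'' arXiv:2105.03110, 2021.

\bibitem{Khojasteh}
M.~J. Khojasteh, M.~Franceschetti, and G.~Ranade, ``Stabilizing a linear system using phone calls: when time is information,'' arXiv:1804.00351, 2018.

\bibitem{Jungers}
R.~M. Jungers and P.~Mason, ``On feedback stabilization of linear switched systems via switching signal control,'' {\em SIAM Journal on Control and Optimization}, vol.~55, pp.~1179--1198, 2017.

\bibitem{Dettmann}
C.~P. Dettmann, R.~M. Jungers, and P.~Mason, ``Lower bounds and dense discontinuity phenomena for the stabilizability radius of linear switched systems,'' arXiv:2002.10369, 2020.

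\bibitem{Weiss}
G.~Weiss, ``Memoryless output nullification and canonical forms, for time varying systems,'' arXiv:math/0503292, 2005.

\bibitem{SanMartin}
L.~A.~B. San Martin and P.~A. Tonelli, ``Semigroup actions on homogeneous spaces,'' {\em Semigroup Forum}, vol.~50, pp.~59--88, 1995.

\bibitem{Castelani}
E.~V. Castelani, J.~A.~N. Cossich, A.~J. Santana, and E.~C. Viscovini, ``Invariant cones for semigroups and controllability of bilinear control systems,'' arXiv:2107.11475, 2021.

\bibitem{Hartman}
P.~Hartman, {\em Ordinary Differential Equations}. SIAM, 2nd~ed., 2002.

\bibitem{Berman}
A.~Berman and R.~J. Plemmons, {\em Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.

\bibitem{Jakubczyk}
B.~Jakubczyk and E.~D. Sontag, ``Controllability of nonlinear discrete-time systems: A Lie-algebraic approach,'' {\em SIAM Journal on Control and Optimization}, vol.~28, pp.~1--33, 1990.

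\end{thebibliography}
\end{document}
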